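# Minimax Rates for Functional Variance Processes with Hölder Trajectories

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A functional variance process is the random log-variance trajectory of the noise in a sample of curves. We study its estimation from $n$ curves observed on a common quasi-uniform grid of $m$ points. Signal and log-variance trajectories lie in known Hölder balls of orders $\alpha$ and $\beta$. The standardized errors are independent with a common unknown law and a bounded moment of order above $4+4/\beta$. We show that the minimax rate for the covariance surface in the supremum norm is
$$n^{-1/2}+\{\log n/(nm)\}^{\beta/(2\beta+1)}+m^{-\beta}+m^{-2\alpha}.$$
The errors need not have a density. The same upper bound holds for eigenvalues, for eigenfunctions with isolated eigenvalues, and for the mean function up to an additive constant. That constant can be harder to estimate. Suppose the error density is Hölder of order $\gamma$, where $(\alpha+1)/(2\alpha)<\gamma<2\alpha$, and $n$ grows at most polynomially in $m$. Then the minimax rate for the mean function has exactly one more term, $\{m^{\alpha}(\log m)^{\alpha+1}\}^{-(\gamma+1)/(2\alpha+1)}$.

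KEY WORDS: Bias Correction, Eigenfunction, Functional Data Analysis, Minimax Rate, Variance Function.

## 1. INTRODUCTION

To estimate a changing noise level, one must first remove an unknown signal. In nonparametric regression this is often done by differencing neighboring observations (Gasser, Sroka and Jennen-Steinmetz 1986). For one curve with $m$ observations, a mean of smoothness $\alpha$ and a variance function of smoothness $\beta$, Wang, Brown, Cai and Levine (2008) found the minimax rate $m^{-\beta/(2\beta+1)}+m^{-2\alpha}$.

In a sample of $n$ curves, each curve may have its own variance function. Müller, Stadtmüller and Yao (2006), hereafter MSY, modeled its logarithm as a smooth random function $V$, the functional variance process. They smooth each curve and apply principal component analysis to the logarithms of the squared residuals. Their main result, Theorem 2, bounds the errors in estimating the mean $\mu_V$, the covariance $G_V$ and a white noise variance $\sigma_W^2$, and gives consistency of the eigencomponents. At the best admissible bandwidths, the bounds are $n^{-1/3}+m^{-1/3}$ for $\mu_V$ and $n^{-1/4}+m^{-1/3}$ for $G_V$ and $\sigma_W^2$.

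Müller, Sen and Stadtmüller (2011) adapted the idea to volatility. For the original model, the sharpest analysis we know is that of Chou and Chiou (2026). Their mean square bounds reduce the presmoothing error to $m^{-2/5}$. To control the singularity of the logarithm, their condition (R1) makes the error density vanish at zero faster than $|x|^3$, which excludes Gaussian errors. We know of no minimax lower bounds for this model.

More is known when a process is observed directly with additive noise (Li and Hsing 2010; Cai and Yuan 2011). On a common grid the optimal uniform rate is $n^{-1/2}+\{\log n/(nm)\}^{\beta/(2\beta+1)}+m^{-\beta}$. This holds for the mean (Berger, Hermann and Holzmann 2023), the covariance (Berger and Holzmann 2024) and the eigenfunctions (Holzmann and Wilk 2026). These results do not cover variance processes, where each curve carries an unknown signal and the bias from removing it does not average out over curves.

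We determine the cost of these signals, assuming trajectories in Hölder balls and i.i.d. standardized errors with enough moments. For $G_V$ the cost is exactly $m^{-2\alpha}$, with no regularity condition on the error law. In particular, the rate for direct observations is attained whenever $\beta\le2\alpha$. The level of $\mu_V$ has a larger cost, which depends on the smoothness of the error density. We find it, including its logarithmic factor, for a range of smoothness orders and $n$ at most polynomial in $m$.

Several tools are borrowed. Estimating a function of a mean by a Taylor series in independent replicates is classical; see Nemirovski (2000), Jiao and Han (2017) and Chopin, Crucinio and Singh (2024). We also use the familiar median of means. One lower bound uses the moment matching of Wang *et al.* (2008). Another uses a narrow frequency band to hide a sign from shift-invariant statistics, an idea with a counterpart in multi-reference alignment (Bandeira, Rigollet and Weed 2017). The main new steps are a bias correction across several bandwidths, which loses no logarithmic factor, and the matching lower bound for the level.

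Section 2 describes the model and Section 3 the estimators. Section 4 states the results, Section 5 specializes them to the smoothness considered by MSY, and Section 6 discusses their limits. The Appendix contains the constructions (A.1), assumptions (A.2) and proofs (A.3).

## 2. DECOMPOSING THE DATA

On a grid $t_1<\dots<t_m$ in $[0,1]$ with spacings of order $1/m$, we observe
$$X_{ij}=S_i(t_j)+R_{ij},\qquad R_{ij}=e^{V_i(t_j)/2}\varepsilon_{ij},\qquad i\le n,\ j\le m. \tag{1}$$
The pairs $(S_i,V_i)$ are i.i.d., and $S_i$ may depend on $V_i$. The errors $\varepsilon_{ij}$ are i.i.d. and independent of these pairs, with $E\varepsilon=0$ and $E\log\varepsilon^2=0$. Setting $W_{ij}=\log\varepsilon_{ij}^2$ gives the decomposition of MSY,
$$\log R_{ij}^2=V_i(t_j)+W_{ij}.$$
The targets are $\mu_V(t)=EV(t)$, $G_V(s,t)=\operatorname{cov}\{V(s),V(t)\}$ and $\sigma_W^2=\operatorname{var}(W)$, together with the eigenvalues $\rho_1\ge\rho_2\ge\cdots$ and orthonormal eigenfunctions $\psi_1,\psi_2,\dots$ of $G_V$.

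Define the conditional variance and its logarithm by
$$\theta_i(t)=e^{V_i(t)}E\varepsilon^2,\qquad U_i(t)=\log\theta_i(t)=V_i(t)+\log E\varepsilon^2 .$$
The processes $U$ and $V$ differ by a nonrandom constant. They therefore share the covariance $G_V$ and the centered mean $\mu_V^c=\mu_V-\int\mu_V$. These targets depend only on conditional second moments of the noise.

The remaining targets involve the singular function $\lambda(x)=\log x^2$:
$$E\lambda(R_{ij})=\mu_V(t_j),\qquad E\lambda^2(R_{ij})=G_V(t_j,t_j)+\mu_V^2(t_j)+\sigma_W^2. \tag{2}$$
We estimate the two kinds of target separately.

## 3. ESTIMATION OF MODEL COMPONENTS

The procedure has four steps. Details are in Appendix A.1.

1. From the odd-numbered and even-numbered observations of curve $i$, form two estimates $\hat U_i^{o}$ and $\hat U_i^{e}$ of $U_i$. Each inserts independent difference-based estimates of $\theta_i$ into the power series of the logarithm; see (9).

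2. Let $\bar U^o,\bar U^e$ be their averages over $i$. Put $\hat\mu_V^c=\bar U^o-\int\bar U^o$, and let $\hat G_V$ be the symmetrization in $(s,t)$ of
$$\frac1n\sum_{i=1}^n\hat U_i^o(s)\hat U_i^e(t)-\bar U^o(s)\bar U^e(t).$$
Let $\hat\rho_j$ be its $j$th largest positive eigenvalue and $\hat\psi_j$ a corresponding unit eigenfunction. Set both to zero if there is no such eigenvalue.

3. For $x$ in a sparse set $\mathcal X$ of design points and $\nu=1,2$, compute bias-corrected estimates $\hat Z_{i\nu}(x)$ of the conditional mean of $\lambda^\nu(R)$ at $x$; see (10). Let $\hat M_\nu$ be their average over $i$ and $x$.

4. Writing "ave" for the average over $x\in\mathcal X$, let $\hat\mu_V$ be $\hat\mu_V^c-\operatorname{ave}\hat\mu_V^c(x)+\hat M_1$, truncated to the known range $[-L,L]$ of $V$. Put
$$\hat\sigma_W^2=\hat M_2-\operatorname{ave}\{\hat G_V(x,x)+\hat\mu_V^2(x)\}.$$

## 4. ASYMPTOTIC RESULTS

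Let $\mathcal P$ be the class of models satisfying (A1)–(A3) of Appendix A.2. Thus $S$ and $V$ have Hölder norms of orders $\alpha>0$ and $\beta>0$ at most $L$, and $E|\varepsilon|^{2p}\le L$ for a fixed $p>2+2/\beta$. Let $\mathcal P_\gamma$ be the subclass in which the error density has Hölder norm of order $\gamma$ at most $L$. Define
$$a_{nm}=\frac1{\sqrt n}+\Big(\frac{\log n}{nm}\Big)^{\beta/(2\beta+1)}+m^{-\beta}+m^{-2\alpha},\qquad \delta_m=\{m^\alpha(\log m)^{\alpha+1}\}^{-1/(2\alpha+1)}.$$
All bounds hold once $\min(n,m)$ is sufficiently large.

The first result compares our estimators with the sample mean $\tilde\mu_V$ and the sample covariance $\tilde G_V$, with divisor $n$, of the unobserved curves $V_1,\dots,V_n$.

**Theorem 1.** *Uniformly over $\mathcal P$,*
$$E\|\hat G_V-G_V\|_\infty+E\|\hat\mu_V^c-\mu_V^c\|_\infty+E\sup_j|\hat\rho_j-\rho_j|\le Ca_{nm}. \tag{3}$$
*If $\rho_j$ is separated from zero and from the other eigenvalues by a fixed gap, then, for a suitable choice of sign,*
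$$\|\hat\psi_j-\psi_j\|_\infty=O_p(a_{nm}). \tag{4}$$
*If $m/(n^{1/(2\beta)}\log n)\to\infty$ and $m/n^{1/(4\alpha)}\to\infty$, then*
$$E\|\hat G_V-\tilde G_V\|_\infty+E\|\hat\mu_V^c-\tilde\mu_V^c\|_\infty=o(n^{-1/2}). \tag{5}$$

By (5), root-$n$ limit theorems for $\tilde G_V$ and $\tilde\mu_V^c$ carry over to our estimators.

Call $a=a(n,m)$ a *lower rate* for a target $T$ over a class $\mathcal Q$ if, for some $c>0$,
$$\inf_{\hat T}\sup_{\mathcal Q}P(\|\hat T-T\|_\infty\ge ca)\ge c,$$
where the infimum is over all estimators. For eigenfunctions the loss is minimized over the sign. In all lower bounds, $L$ is a sufficiently large constant.

**Theorem 2.** *The sequence $a_{nm}$ is a lower rate for $G_V$ over $\mathcal P$. Hence*
$$\inf_{\hat G}\sup_{\mathcal P}E\|\hat G-G_V\|_\infty\asymp a_{nm}.$$
*If $\beta\le2\alpha$, or if $n\le m^A$ for a fixed $A$, it is also a lower rate for $\mu_V^c$ over $\mathcal P$, and for $\psi_1$ over the subclass with $\rho_1-\rho_2\ge1/8$.*

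The last result concerns the level of the mean function and the white noise variance.

**Theorem 3.** *(a) If $0<\gamma<2\alpha$, then uniformly over $\mathcal P_\gamma$,*
$$E\|\hat\mu_V-\mu_V\|_\infty\le C(a_{nm}+\delta_m^{\gamma+1}),\qquad E|\hat\sigma_W^2-\sigma_W^2|\le C(a_{nm}+\delta_m^{\gamma+1}\log m).$$

*(b) Let $\gamma>(\alpha+1)/(2\alpha)$ and $n\le m^A$ for a fixed $A$. Over $\mathcal P_\gamma$, the sequence $\delta_m^{\gamma+1}$ is a lower rate for $\mu_V$, and $\delta_m^{\gamma+1}\log m$ is a lower rate for $\sigma_W^2$. If also $\gamma<2\alpha$, then*
$$\inf_{\hat\mu}\sup_{\mathcal P_\gamma}E\|\hat\mu-\mu_V\|_\infty\asymp a_{nm}+\delta_m^{\gamma+1}. \tag{6}$$

*(c) Over the subclass of $\mathcal P$ with $EW^4\le L$, the sequence $\{\log(nm)\}^{-3}$ is a lower rate for $\mu_V$.*

Part (c) shows that a condition beyond these moment bounds is needed for a uniform polynomial rate for $\mu_V$. By Theorem 1, no such condition is needed for $G_V$.

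## 5. APPLICATION TO TWICE DIFFERENTIABLE TRAJECTORIES

Take $\alpha=\beta=2$, as in MSY. For $\mu_V$ and $\sigma_W^2$, also take $\gamma=2$, which allows Gaussian errors.

| Target | Bound of MSY | Present bound |
|---|---|---|
| $G_V$ | $n^{-1/4}+m^{-1/3}$ | $n^{-1/2}+\{\log n/(nm)\}^{2/5}+m^{-2}$ |
| $\mu_V$ | $n^{-1/3}+m^{-1/3}$ | $n^{-1/2}+m^{-6/5}(\log m)^{-9/5}$ |
| $\sigma_W^2$ | $n^{-1/4}+m^{-1/3}$ | $n^{-1/2}+m^{-6/5}(\log m)^{-4/5}$ |

In this case the covariance is uniformly estimable at rate $n^{-1/2}$ exactly when $m\gtrsim n^{1/4}\log n$. For the mean, the condition is $m\gtrsim n^{5/12}(\log n)^{-3/2}$. The mean of a variance process thus requires a denser grid than its covariance. For directly observed curves the two thresholds agree.

## 6. DISCUSSION AND CONCLUSIONS

Some of our assumptions are stronger than those of MSY. We bound the Hölder norm of $V$ and take the errors identically distributed. At $\beta=2$ we need more than six moments of the errors, where they need four. Theorem 3(a) also needs a Hölder density. On the other hand, Theorem 1 needs neither a density nor any moment of $W$ beyond the first, and all smoothness orders $\alpha,\beta>0$ are allowed.

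Our estimators differ from those of MSY, and their tuning depends on the constants of the class. We have not studied adaptation or finite-sample performance.

Two questions about sharpness remain. The rate (6) is proved only for $(\alpha+1)/(2\alpha)<\gamma<2\alpha$, which is $3/4<\gamma<4$ when $\alpha=2$. Under the conditions of (6), the bounds for $\sigma_W^2$ match only when $a_{nm}\lesssim\delta_m^{\gamma+1}\log m$.

## Appendix

### A.1 Estimation procedures

We work with one curve and omit the index $i$. Fix an integer $r>\max(\alpha,\beta)$. Given $t$ and probability measures $\pi_1,\dots,\pi_k$, the *reproducing weights* are the solution of least Euclidean norm of
$$\sum_{a=1}^kw_a\int P\,d\pi_a=P(t)\quad\text{for all polynomials }P\text{ of degree less than }r. \tag{7}$$

**Log-variance trajectories.** Since $p>2+2/\beta$, we can fix $\omega>1/(2\beta)$ with $(1+2\omega)/p<1/2$. For a large constant $k_{\min}$, put
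$$k=\Big\lceil\max\Big\{m\Big(\frac{\log n}{nm}\Big)^{1/(2\beta+1)},\ mn^{-\omega},\ k_{\min}\Big\}\Big\rceil,\qquad h=\frac km,\qquad l^*=\lceil\log^2h\rceil. \tag{8}$$
Use either the odd or the even half of the design. For $t\in[0,1]$ and $1\le l\le l^*$, take the $(r+1)lk$ points of that half nearest to $t$. This is possible because $l^*h\to0$. Cut them into $lk$ blocks of $r+1$ consecutive points.

In each block choose a unit vector $(c_j)$ with $\sum c_jP(t_j)=0$ for all polynomials of degree less than $r$. Attach to the block the statistic $(\sum c_jX_j)^2$ and the probability measure with mass $c_j^2$ at $t_j$.

Assign the blocks cyclically to $l$ groups of $k$ blocks. Let $\hat\theta_{lg}(t)$ be the sum of the statistics in group $g$, weighted by the reproducing weights of their measures. With $\Lambda=L^{1/p}e^L$, define
$$\hat U(t)=\log\Lambda-\sum_{l=1}^{l^*}\frac1l\prod_{g=1}^l\Big\{1-\frac{\hat\theta_{lg}(t)}\Lambda\Big\}. \tag{9}$$
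Divide $[0,1]$ into $\lceil1/h\rceil$ equal cells, each with $r+1$ equally spaced nodes including its endpoints. Use (9) at the nodes, and extend it by polynomial interpolation in each cell. The two halves of the design give $\hat U^o$ and $\hat U^e$.

**Logarithmic moments.** Here $\gamma<2\alpha$. Fix $\kappa\in(\gamma/\alpha,2)$ and a small constant $\eta\in(0,1)$. Put
$$\ell=\lceil\log m\rceil,\quad b=(\ell/m)^{1/(2\alpha+1)},\quad Q=\lceil\alpha^{-1}\log_2\ell\rceil,\quad d_q=\lceil\ell2^{-q\alpha}\rceil,\quad D=4\ell+1+\sum_{q=0}^Qd_q .$$
Let $u^*$ be the largest power of two not exceeding $\eta\ell b^{-\alpha}$. Note that $mb=\ell b^{-2\alpha}$, $u^*\asymp1/\delta_m$, $D\asymp\ell$, and $d_q\asymp\ell2^{-q\alpha}$ for $0\le q\le Q$.

We first split $\lambda^\nu$ into frequency bands. Let $K$ be a real even Schwartz function whose Fourier transform equals one near zero and is supported in $[-1/2,1/2]$. With $K_u(x)=uK(ux)$, define
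$$F_1(x)=(K*\lambda^\nu)(x)\,\frac{\sin(xm^{-\alpha})}{xm^{-\alpha}},\qquad F_u=(K_u-K_{u/2})*\lambda^\nu,\quad u=2,4,8,\dots.$$

Fix a design point $t$, with observation $X(t)$, and a power of two $u$ with $1\le u\le u^*$. For $0\le q\le Q$ put
$$b_q=b(u/u^*)^\kappa2^{-q},\qquad k_q=\lceil mb_q/D\rceil.$$
Since $\kappa<2$, we have $mb_Q/D\to\infty$ uniformly in $u$.

Cut the $k_0Dr$ design points following $t$ into blocks of $Dr$ points, and let $z_a$ be the first point of block $a$. Assign the points cyclically to $D$ groups, so that each group has $r$ points in each block. Let $Y_{ag}$ be the value at $z_a$ of the polynomial of degree less than $r$ that interpolates the observations of group $g$ in block $a$. Put
$$\hat S_{qg}=\sum_{a\le k_q}w_{qa}Y_{ag},$$
where $(w_{qa})_a$ are the reproducing weights at $t$ for the point masses at $z_1,\dots,z_{k_q}$.

Reserve $4\ell+1$ groups for a pilot estimate $s_{-1}$, the median of their $\hat S_{0g}$. Divide the other groups among the levels $q=0,\dots,Q$, giving $d_q$ groups to level $q$. If $g$ is the $l$th group of level $q$, put $\hat\Delta_{ql}=\hat S_{q-1,g}-\hat S_{qg}$, with the convention $\hat S_{-1,g}=s_{-1}$. Writing $\partial$ for differentiation, define
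$$\hat T_q=\sum_{d=0}^{d_q}\frac{\hat\Delta_{q1}\cdots\hat\Delta_{qd}}{d!}\,\partial^d,\qquad \hat H_u=(\hat T_0\cdots\hat T_QF_u)\big(X(t)-s_{-1}\big),\qquad \hat Z_\nu(t)=\sum_{u\le u^*}\hat H_u. \tag{10}$$
Empty products equal one, and sums over $u$ run through $1,2,4,\dots$.

The statistic $\hat Z_\nu(t)$ uses only observations in $[t,t+Cb]$. Let $\mathcal X$ be a set of order $1/b$ design points for which these intervals are disjoint and lie in $[0,1]$.

### A.2 Assumptions and notation

For $s>0$ let $s'=\lceil s\rceil-1$. The Hölder norm $\|f\|_{(s)}$ is the sum of the supremum norms of $f,\dots,f^{(s')}$ and the Hölder constant of order $s-s'$ of $f^{(s')}$.

(A1) $t_1=0$, $t_m=1$, and $c_0/m\le t_{j+1}-t_j\le C_0/m$ for constants $c_0,C_0>0$.

(A2) The pairs $(S_i,V_i)$ are i.i.d., with $\|S_i\|_{(\alpha)}\le L$ and $\|V_i\|_{(\beta)}\le L$ almost surely.

(A3) The $\varepsilon_{ij}$ are i.i.d. and independent of all $(S_i,V_i)$. They satisfy $E\varepsilon=0$, $E\log\varepsilon^2=0$ and $E|\varepsilon|^{2p}\le L$, where $p>2+2/\beta$.

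The class $\mathcal P_\gamma$ also requires:

(B) $\varepsilon$ has a density $f$ on $\mathbb R$ with $\|f\|_{(\gamma)}\le L$.

We write $E^*$ for expectation given all $(S_i,V_i)$, and $\|\cdot\|_{q}^*$ for the corresponding $L^q$ norm. Constants $c,C>0$ may change from line to line. They depend only on the constants of the class, the fixed tuning choices and, where relevant, $A$.

We use three standard results.

*Maximal inequality* (Chernozhukov, Chetverikov and Kato 2015, Lemma 8). For independent centered vectors $Y_i\in\mathbb R^N$ with $N\ge2$,
$$E\max_j\Big|\sum_iY_{ij}\Big|\le C\Big\{\Big(\log N\,\max_j\sum_iEY_{ij}^2\Big)^{1/2}+\log N\,\Big(E\max_{i,j}Y_{ij}^2\Big)^{1/2}\Big\}. \tag{11}$$

*Bernstein's inequality.* Let $\mathcal B_u$ be the space of bounded continuous functions with Fourier transform supported in $[-u,u]$. Differentiation maps $\mathcal B_u$ into itself, and $\|F'\|_\infty\le u\|F\|_\infty$.

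*Testing bounds* (Tsybakov 2009, Theorems 2.2 and 2.5). Suppose that the targets under laws $P_0,\dots,P_N$ are pairwise at least $ca$ apart. Then $a$ is a lower rate in each of the following cases:

- $N=1$ and the total variation distance is bounded away from one;
- $N=1$ and the Kullback–Leibler divergence is bounded;
- $N\ge2$ and $\mathrm{KL}(P_j,P_0)\le(\log N)/10$ for all $j$.

### A.3 Proofs

**Lemma 1.** *Let $I$ be an interval, $t\in I$ and $k\ge r$. Suppose that $\pi_1,\dots,\pi_k$ are carried by successive subintervals of $I$, separated by gaps of at least $c|I|/k$. Then the reproducing weights exist and satisfy $\sum w_a^2\le C/k$ and $\sum|w_a|\le C$. Moreover, for $s\in\{\alpha,\beta\}$,*
$$\Big|\sum_aw_a\int f\,d\pi_a-f(t)\Big|\le C\|f\|_{(s)}|I|^s.$$

*Proof.* Let $P$ have degree less than $r$. By the intermediate value theorem, $\int P\,d\pi_a=P(\xi_a)$ for some $\xi_a$ in the $a$th subinterval. Put $k'=\lfloor k/r\rfloor$. For each $a\le k'$, the $r$ points $\xi_{a+jk'}$, $0\le j<r$, are separated by a fixed fraction of $|I|$. Lagrange interpolation gives $|P(t)|\le C\sum_j|P(\xi_{a+jk'})|$. Averaging over $a$ and using the Cauchy–Schwarz inequality,
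$$|P(t)|\le Ck^{-1/2}\Big\{\sum_a\Big(\int P\,d\pi_a\Big)^2\Big\}^{1/2}.$$
Thus $(\int P\,d\pi_a)_a\mapsto P(t)$ is a well-defined linear functional of norm at most $Ck^{-1/2}$ on a subspace of $\mathbb R^k$. Its representing vector is the least norm solution of (7). The other claims follow from the Cauchy–Schwarz inequality and Taylor's formula. ∎

**Lemma 2.** *Under (A1)–(A3), for either half of the design and all $t$,*
$$|E^*\hat U(t)-U(t)|\le C(h^\beta+m^{-2\alpha}),\qquad\|\hat U(t)-E^*\hat U(t)\|_p^*\le Ck^{-1/2}.$$

*Proof.* The interpolation has bounded coefficients and approximates $U$ within $Ch^\beta$. It therefore suffices to consider a node $t$.

In each block, $|\sum c_jS(t_j)|\le Cm^{-\alpha}$. Hence the block statistic has conditional mean $\int\theta\,d\pi+O(m^{-2\alpha})$, where $\pi$ is the measure of the block. Its conditional $L^p$ norm is bounded.

The blocks of one group lie within $Clh$ of $t$ and have gaps of at least $cl/m$. Also $\|\theta\|_{(\beta)}\le C$. Lemma 1 and the Marcinkiewicz–Zygmund inequality give
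$$|E^*\hat\theta_{lg}-\theta(t)|\le C\{(lh)^\beta+m^{-2\alpha}\},\qquad\|\hat\theta_{lg}-E^*\hat\theta_{lg}\|_p^*\le Ck^{-1/2},$$
with $C$ independent of $l$ and $k_{\min}$.

By Jensen's inequality, $1\le E\varepsilon^2\le L^{1/p}$. So $x=1-\theta(t)/\Lambda$ lies in $[0,1-e^{-L}/\Lambda]$. Put $\hat x_{lg}=1-\hat\theta_{lg}/\Lambda$ and $\varrho=1-e^{-L}/(2\Lambda)$. For large $k_{\min}$ and then large $n,m$, we have $\|\hat x_{lg}\|_p^*\le\varrho$ for all $g\le l\le l^*$.

For fixed $l$, the $\hat x_{lg}$ are conditionally independent. Replacing one factor at a time gives
$$\Big|E^*\prod_g\hat x_{lg}-x^l\Big|\le Cl\varrho^{l-1}\{(lh)^\beta+m^{-2\alpha}\},\qquad\Big\|\prod_g\hat x_{lg}-E^*\prod_g\hat x_{lg}\Big\|_p^*\le Cl\varrho^{l-1}k^{-1/2}.$$
Divide by $l$, sum over $l\le l^*$, and compare with $U(t)=\log\Lambda-\sum_{l\ge1}x^l/l$. The omitted tail is at most $C\varrho^{l^*}\le Ch^\beta$. ∎

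**Proof of Theorem 1.** Let $Y_i(s,t)=\hat U_i^o(s)\hat U_i^e(t)$. The two factors are conditionally independent. By Lemma 2, uniformly in $s$ and $t$,
$$E^*Y_i(s,t)=U_i(s)U_i(t)+O(h^\beta+m^{-2\alpha}),\qquad\|Y_i(s,t)-E^*Y_i(s,t)\|_p^*\le Ck^{-1/2}.$$
The function $\sum_i(Y_i-E^*Y_i)$ is the tensor product interpolant of its values at $N\le Ch^{-2}\le Cn^{2\omega}$ pairs of nodes. Its supremum is at most a constant times its maximum over these pairs. The maximum of the $nN$ individual terms has conditional $L^2$ norm at most $C(nN)^{1/p}k^{-1/2}$. By (11) and the choice of $\omega$,
$$E^*\Big\|\frac1n\sum_i(Y_i-E^*Y_i)\Big\|_\infty\le\frac C{\sqrt k}\Big\{\sqrt{\frac{\log n}n}+n^{(1+2\omega)/p-1}\log n\Big\}\le C\sqrt{\frac{\log n}{nk}}.$$

The same argument applies to $\bar U^o$ and $\bar U^e$. Their uniform errors relative to $n^{-1}\sum U_i$ are conditionally independent, so the conditional expectation of the product of these errors factors. Since $U_i-V_i$ is a nonrandom constant, we obtain
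$$E\|\hat G_V-\tilde G_V\|_\infty+E\|\hat\mu_V^c-\tilde\mu_V^c\|_\infty\le C\Big\{h^\beta+m^{-2\alpha}+\sqrt{\frac{\log n}{nk}}\Big\}.$$
By (8), the right side is at most
$$C\Big\{n^{-\omega\beta}+\Big(\frac{\log n}{nm}\Big)^{\beta/(2\beta+1)}+m^{-\beta}+m^{-2\alpha}\Big\}.$$
As $\omega\beta>1/2$, this proves (5).

The functions $V_i(t)$ and $V_i(s)V_i(t)$ are uniformly bounded and uniformly Hölder of order $\min(\beta,1)$. Symmetrization and Dudley's entropy bound give $E\|\tilde\mu_V-\mu_V\|_\infty+E\|\tilde G_V-G_V\|_\infty\le Cn^{-1/2}$. With $d=\|\hat G_V-G_V\|_\infty$, Weyl's inequality gives $\sup_j|\hat\rho_j-\rho_j|\le d$. This proves (3).

The step to (4) is standard; see Holzmann and Wilk (2026, Proposition 1). Identify kernels with their integral operators, and suppose that $d$ is less than half the gap. Then $\|(G_V-\rho_j)\hat\psi_j\|_{L^2}\le2d$, so $\|\hat\psi_j-\psi_j\|_{L^2}\le Cd$ for a suitable sign. In the identity
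$$\hat\rho_j\hat\psi_j-\rho_j\psi_j=(\hat G_V-G_V)\hat\psi_j+G_V(\hat\psi_j-\psi_j),$$
the right side is uniformly $O(d)$. Since $\hat\rho_j\ge\rho_j/2$ and $\|\psi_j\|_\infty\le C/\rho_j$, (4) follows. ∎

**Proof of Theorem 2.** Unless stated otherwise, take $S=0$ and $\varepsilon=\sigma_0Z$, where $Z$ is standard normal and $\sigma_0^2=\exp(-E\log Z^2)$. Let $\xi$ be Bernoulli$(1/2)$ and $V=\xi(1-\varphi)$, for a small nonrandom function $\varphi\ge0$. Then
$$\mu_V=\tfrac12(1-\varphi),\qquad G_V=\tfrac14(1-\varphi)\otimes(1-\varphi),\qquad\psi_1\propto1-\varphi,$$
and $\rho_1-\rho_2\ge1/8$.

Suppose that $\varphi_1(s)-\varphi_1(t)\ge a$ and $\varphi_2(s)-\varphi_2(t)\le0$ for some $s,t$. Comparing increments between $s$ and $t$, along the diagonal in the case of $G_V$, shows that each of $\mu_V^c$, $G_V$ and $|\psi_1|$ differs by at least $ca$ between the two models. We treat the terms of $a_{nm}$ in turn.

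*(i) The term $m^{-\beta}$.* Compare $\varphi=0$ with a smooth bump of height $cm^{-\beta}$ supported between two design points. The data have the same law.

*(ii) The intermediate term.* Let $h_0=\{\log n/(nm)\}^{1/(2\beta+1)}$. By (i) we may assume $h_0\ge1/m$. Use $\varphi=0$ and $N=\lfloor1/h_0\rfloor$ disjoint smooth bumps of width $h_0$ and height $ch_0^\beta$. Even if the $\xi_i$ are revealed, each divergence from the null model is at most $Cc^2nmh_0^{2\beta+1}=Cc^2\log n$. This is below $(\log N)/10$ for small $c$.

*(iii) The term $n^{-1/2}$.* Take $V(t)=\xi\{1+\xi'(t-1/2)\}$, where $\xi'$ is an independent sign with mean $a\in\{0,cn^{-1/2}\}$. The divergence is bounded, and $\mu_V^c(t)=a(t-1/2)/2$. In the orthonormal system $1,\sqrt{12}(t-1/2)$, the covariance has diagonal entries $1/4$ and $(2-a^2)/48$, and off-diagonal entry $a/(4\sqrt{12})$. All three targets therefore move by order $n^{-1/2}$, and the gap exceeds $1/8$.

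For the last term, note that any values bounded by a small multiple of $m^{-\alpha}$ can be interpolated at the design points by a sum $S$ of disjoint smooth bumps with $\|S\|_{(\alpha)}\le L$.

*(iv) The term $m^{-2\alpha}$ for $G_V$.* Put $a=cm^{-\alpha}$ and $\varrho=(1-a^2)^{1/2}$. Let $Y=a\sum_{l\ge0}\varrho^lY_l$, where the $Y_l$ are i.i.d. uniform with mean zero and variance one. Then $Y$ has the same law as $\varrho Y+aY'$, where $Y'$ is an independent copy of $Y_0$.

The variable $Y$ is sub-Gaussian uniformly in $a$. It is log-concave with variance one, so its density is bounded by an absolute constant. Hence $\varepsilon=\sigma_1Y$ satisfies (A3) for a bounded normalizing constant $\sigma_1$. With this error law, compare
$$V=\xi,\quad S=0\qquad\text{and}\qquad V=\xi(1+2\log\varrho),\quad S(t_j)=\xi e^{1/2}\sigma_1aY_j',$$
where the $Y_j'$ are independent copies of $Y'$. The data have the same law for every $n$, while the covariances differ by order $a^2$.

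*(v) The term $m^{-2\alpha}$ for $\mu_V^c$ and $\psi_1$.* If $\beta\le2\alpha$, this is covered by (i). Otherwise let $n\le m^A$. Following Wang *et al.* (2008), fix an integer $N$ with $2N\alpha>A+1$. Let the $Y_j$ be i.i.d. bounded variables whose first $2N-1$ moments are those of $Z$, as given by Gauss–Hermite quadrature.

With Gaussian errors, compare $\varphi=0$, $S=0$ with
$$\varphi(t)=cm^{-2\alpha}t,\qquad S(t_j)=\xi e^{1/2}\sigma_0a_jY_j,\qquad a_j^2=1-e^{-\varphi(t_j)}.$$
The laws agree given $\xi=0$. Given $\xi=1$, the rescaled observations under the alternative are $(1-a_j^2)^{1/2}Z_j+a_jY_j$. Replacing $Y_j$ by a standard normal variable gives the null law. By Taylor expansion of the normal density in $L^1$, this replacement costs $O(a_j^{2N})$ in total variation. The total distance is $O(nm^{1-2N\alpha})=o(1)$. ∎

The next lemma is the main step toward Theorem 3(a).

**Lemma 3.** *Assume (A1)–(A3) and (B) with $\gamma<2\alpha$, and let $\eta$ be sufficiently small. Let $t\in\mathcal X$ and $R=X(t)-S(t)$. Then, for $\nu=1,2$ and large $m$,*
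$$|E^*\hat Z_\nu(t)-E^*\lambda^\nu(R)|\le C\delta_m^{\gamma+1}\ell^{\nu-1},\qquad E^*\hat Z_\nu^2(t)\le1/b.$$

*Proof.* In Steps 1–4 the constants do not depend on $\eta$, although the threshold for $m$ may.

*Step 1: the frequency bands.* Put $H_u(y)=E^*F_u(R+y)$. Let $J=K-K_{1/2}$ and $J_\nu=J*\lambda^\nu$. The Fourier transform of $J$ is smooth, with compact support away from zero. Away from zero, the transform of $\lambda$ is $-2\pi/|\omega|$, and that of $\lambda^2$ is a linear combination of $1/|\omega|$ and $\log|\omega|/|\omega|$. So $J_1$ and $J_2$ are Schwartz functions with all moments zero. For $u\ge2$, a change of variables gives
$$F_u(x)=J_1(ux)\quad(\nu=1),\qquad F_u(x)=J_2(ux)-4(\log u)J_1(ux)\quad(\nu=2).$$
The conditional density $f_R$ of $R$ has bounded Hölder norm of order $\gamma$. Subtracting its Taylor polynomial at $-y$ in $H_u(y)=\int F_u(x)f_R(x-y)\,dx$ yields
$$\|H_u\|_\infty\le C\int|F_u(x)||x|^\gamma dx\le Cu^{-\gamma-1}(\log u)^{\nu-1},\qquad u\ge2. \tag{12}$$

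Next, $|K*\lambda^\nu(x)|\le C\log^2(2+|x|)$. It follows that $F_u$ and $H_u$ belong to $\mathcal B_u$ and are bounded by $C\ell^2$ for all $1\le u\le u^*$. It also follows that the sine factor in $F_1$ changes $H_1(0)$ by $O(m^{-\alpha})$.

The function $y\mapsto E^*\lambda^\nu(R-y)$ is continuous and is $O\{\log^2(2+|y|)\}$. Hence $E^*(K_u*\lambda^\nu)(R)\to E^*\lambda^\nu(R)$ as $u\to\infty$. Telescoping gives
$$\sum_{u\ge1}H_u(0)=E^*\lambda^\nu(R)+O(m^{-\alpha}). \tag{13}$$

*Step 2: the signal estimates.* Fix $u\le u^*$. Put
$$v=(u/u^*)^{1+\kappa\alpha},\qquad s_q=\sum_aw_{qa}S(z_a),\qquad\Delta_q=s_{q-1}-s_q\quad(0\le q\le Q).$$
Under $E^*$, only $\Delta_0$ is random among the $\Delta_q$.

The interpolation coefficients defining $Y_{ag}$ are bounded. So Lemma 1 gives
$$|s_q-S(t)|\le Cb_q^\alpha,\qquad|E^*\hat S_{qg}-s_q|\le\zeta:=C(D/m)^\alpha,\qquad\operatorname{var}^*(\hat S_{qg})\le\frac{CD}{mb_q}.$$
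Since $1+\kappa\alpha<2\alpha+1$, there is $c_1>0$, independent of $\eta$, such that for large $m$,
$$u\zeta\le vm^{-c_1},\qquad v\ge m^{-\alpha}. \tag{14}$$
Using $u^*b^\alpha\le\eta\ell$, $mb=\ell b^{-2\alpha}$ and $\kappa<2$, we find
$$u|\Delta_q|\le C\eta vd_q\ \ (q\ge1),\qquad u|s_Q-S(t)|\le Cv,\qquad\|u(\hat S_{qg}-s_q)\|_2^*\le C\eta\ell2^{q/2}. \tag{15}$$

Let $\tau$ denote the last bound at $q=0$. If $u|\Delta_0|>2y\tau$, then at least $2\ell+1$ of the $4\ell+1$ independent pilot estimates satisfy $u|\hat S_{0g}-s_0|>2y\tau$. By Chebyshev's inequality, this has conditional probability at most $2^{4\ell+1}(2y)^{-4\ell-2}\le y^{-4\ell-2}$. Integration gives
$$\|u\Delta_0\|_{2\ell}^*\le C\eta\ell. \tag{16}$$

*Step 3: the bias in one band.* Condition also on the pilot. The $\hat\Delta_{ql}$ use distinct groups, so they are independent of each other and of $R$. Therefore
$$E^*(\hat H_u\mid s_{-1})=(\bar T_0\cdots\bar T_QH_u)\big(S(t)-s_{-1}\big).$$
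Here $\bar T_q$ is $\hat T_q$ with each $\hat\Delta_{ql}$ replaced by its conditional mean, which is within $2\zeta$ of $\Delta_q$.

Let $T_q$ be the translation $F\mapsto F(\cdot+\Delta_q)$, which has norm one on $\mathcal B_u$. Taylor's formula and Bernstein's inequality bound the operator norm of $\bar T_q-T_q$ on $\mathcal B_u$ by
$$e_q=2u\zeta\sum_{d<d_q}\frac{(u|\Delta_q|+2u\zeta)^d}{d!}+\frac{(u|\Delta_q|)^{d_q+1}}{(d_q+1)!}.$$
For small $\eta$, (14)–(16) and $d!\ge(d/e)^d$ give
$$e_q\le2vm^{-c_1}e^{C\eta\ell}+(C\eta v)^{d_q+1}\le2vm^{-c_1/2}+v2^{-d_q}\qquad(q\ge1),$$
$$E^*e_0\le2vm^{-c_1}e^{C\eta\ell}+(C\eta)^{\ell+1}\le2vm^{-c_1/2}+m^{-\alpha}\le Cv.$$
Since $d_q\ge2^{(Q-1-q)\alpha}$ and $Q=O(\log\ell)$, we have $\sum_{q\ge1}e_q\le Cv$.

The norm of $\prod\bar T_q-\prod T_q$ is at most $\prod(1+e_q)-1$. Only $e_0$ is random and $v\le1$, so the expectation of this bound is at most $Cv$. The translations telescope:
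$$(T_0\cdots T_QH_u)\big(S(t)-s_{-1}\big)=H_u\big(S(t)-s_Q\big).$$
By (15) and Bernstein's inequality, this is within $Cv\|H_u\|_\infty$ of $H_u(0)$. Thus
$$|E^*\hat H_u-H_u(0)|\le C(u/u^*)^{1+\kappa\alpha}\|H_u\|_\infty. \tag{17}$$

*Step 4: the second moment.* By Bernstein's inequality,
$$|\hat H_u|\le\|F_u\|_\infty\prod_{q=0}^QA_q,\qquad A_q=\sum_{d\le d_q}\frac1{d!}\prod_{l\le d}|u\hat\Delta_{ql}|.$$
The $A_q$ are independent under $E^*$, because the pilot enters only $A_0$.

The product over $l\le d$ has conditional $L^2$ norm at most $(C\eta\ell2^{q/2})^d$. For $q\ge1$ this follows from (15) and independence. For $q=0$, conditioning on the pilot bounds its second moment by $E^*(u|\Delta_0|+C\eta\ell)^{2d}$. Then (16) applies, since $d\le d_0=\ell$.

The inequality $N!/(N-d)!\ge(N/e)^d$ implies $\sum_{d\le N}y^d/d!\le(1+ey/N)^N$ for $y\ge0$. Consequently,
$$\log\prod_q\|A_q\|_2^*\le C\ell\sum_{q\ge0}2^{-q\alpha}\log\{1+C\eta2^{q(\alpha+1/2)}\}.$$
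By dominated convergence, the series tends to zero as $\eta\to0$. We may therefore fix $\eta$ so that $\prod_q\|A_q\|_2^*\le b^{-1/4}$. There are $O(\ell)$ bands, so $\|\hat Z_\nu(t)\|_2^*\le C\ell^3b^{-1/4}\le b^{-1/2}$ for large $m$.

*Step 5: summing the biases.* By (12), (13) and (17), the total bias is at most a constant times
$$\frac{\ell^2}{(u^*)^{1+\kappa\alpha}}+\ell^{\nu-1}\sum_{2\le u\le u^*}\frac{u^{\kappa\alpha-\gamma}}{(u^*)^{1+\kappa\alpha}}+\sum_{u>u^*}\frac{(\log u)^{\nu-1}}{u^{\gamma+1}}+m^{-\alpha}.$$
Since $\gamma<\kappa\alpha<2\alpha$ and $u^*\asymp1/\delta_m$, this is $O(\delta_m^{\gamma+1}\ell^{\nu-1})$. ∎

**Proof of Theorem 3(a).** The $\hat Z_{i\nu}(x)$ are conditionally independent over $i$ and $x\in\mathcal X$. Lemma 3 and $|\mathcal X|\asymp1/b$ give $\operatorname{var}^*(\hat M_\nu)\le C/n$.

For curve $i$ at $x$, the conditional means of $\lambda(R)$ and $\lambda^2(R)$ are $V_i(x)$ and $V_i^2(x)+\sigma_W^2$. These are bounded under (A2), (A3) and (B), and are i.i.d. over $i$. Let $M_1$ and $M_2$ be the averages over $\mathcal X$ of the two quantities in (2). Then
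$$E|\hat M_\nu-M_\nu|\le C(n^{-1/2}+\delta_m^{\gamma+1}\ell^{\nu-1}).$$
Both claims follow from (2), (3) and Step 4 of Section 3. The truncation does not increase the error of $\hat\mu_V$, and it ensures $|\hat\mu_V^2-\mu_V^2|\le2L|\hat\mu_V-\mu_V|$. ∎

**Proof of Theorem 3(b).** We construct two error densities that differ by a fine oscillation near zero, and a random signal that hides the sign of the oscillation. Keep $\ell$ and $b$ as in Appendix A.1. Other symbols are local to this proof.

The condition on $\gamma$ is equivalent to $\alpha(2\gamma+1)>2\alpha+1$. So $m\delta_m^{2\gamma+1}=o(m^{-2\chi})$ for some $\chi>0$. Fix an integer $k$ with $k\chi\ge A+1$. Put
$$\tau=c_1b^\alpha/\sqrt\ell=c_1(mb)^{-1/2},\qquad\delta=c_2b^\alpha/\ell\asymp\delta_m,$$
where first $c_1$ and then $c_2$ will be chosen small.

*Step 1: the error laws.* Let $w$ be a smooth probability density supported in $[1,1+1/(2k)]$, and put $\Psi(x)=\int\cos(\omega x)w(\omega)\,d\omega$. This is an even Schwartz function with
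$$|\Psi^{(j)}|\le2^j,\qquad\int\Psi=0,\qquad\int\lambda\Psi=-2\pi\int\frac{w(\omega)}\omega\,d\omega\ne0.$$
Let $\phi$ be the standard normal density, and define
$$g(x)=\delta^\gamma\Psi(x/\delta),\qquad\bar g=\int g\phi,\qquad g_0=g-\bar g,\qquad f_\pm=\phi\,(1\pm g_0).$$
Then $0\le\bar g\le e^{-1/(2\delta^2)}$. For large $m$, the $f_\pm$ are symmetric densities bounded by $2\phi$. Their Hölder norms of order $\gamma$ are bounded by a constant depending only on $\gamma$.

Under hypothesis $\pm$, let the $R_{ij}$ have density $f_\pm$. Put $V\equiv\mu_\pm=\int\lambda f_\pm$ and $\varepsilon=e^{-\mu_\pm/2}R$. Then (A3) and (B) hold for large $L$.

A change of variables gives
$$\int\lambda^\nu g\phi=\delta^{\gamma+1}\int\{\lambda(y)+2\log\delta\}^\nu\,\Psi(y)\phi(\delta y)\,dy.$$
Write $I_0=\phi(0)\int\lambda\Psi$, and use $\phi(\delta y)=\phi(0)+O(\delta^2y^2)$. The integral on the right is $I_0+o(1)$ for $\nu=1$, and $4I_0\log\delta+O(1)$ for $\nu=2$. Hence the two values of $\mu_V$ differ by order $\delta_m^{\gamma+1}$. The two values of $\sigma_W^2=\int\lambda^2f_\pm-\mu_\pm^2$ differ by order $\delta_m^{\gamma+1}\log m$.

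*Step 2: the signal.* Choose a smooth $B\ge0$ supported in $[-1,1]$ with $\sum_{l\in\mathbb Z}B(x-l)=1$. Under both hypotheses let
$$S(t)=\tau\sum_l\vartheta_lB(t/b-l),$$
with independent standard normal $\vartheta_l$. Only $O(1/b)$ terms matter, and $\|S\|_{(\alpha)}\le Cc_1\ell^{-1/2}\max_l|\vartheta_l|$. For small $c_1$, this norm exceeds $L$ with probability at most $m^{-A-1}$. Replacing $S$ by zero on that event enforces (A2), and changes the law of the sample by at most $1/m$ in total variation. We may thus compute with the Gaussian $S$.

Let $\mathbf B$ be the matrix with entries $B(t_j/b-l)$. Each row sums to one and has at most two nonzero entries. Each column sums to at most $Cmb$. Hence $\tau^2\|\mathbf B\|_{\rm op}^2\le1$ for small $c_1$.

Let $E_0$ refer to one curve $X=\tau\mathbf B\vartheta+R$ with standard normal errors. Given $X$, the vector $\vartheta$ is Gaussian with covariance $(I+\tau^2\mathbf B^\top\mathbf B)^{-1}\succeq I/2$.

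Suppose that $\omega\in\mathbb R^m$ has at most $k$ nonzero entries. Then $\mathbf B^\top\omega$ has at most $2k$ nonzero entries, and they sum to $\sum_j\omega_j$. It follows that
$$|E_0(e^{\mathrm i\omega^\top R}\mid X)|\le\exp\Big(-\frac{\tau^2}4|\mathbf B^\top\omega|^2\Big)\le\exp\Big\{-\frac{\tau^2}{8k}\Big(\sum_j\omega_j\Big)^2\Big\}. \tag{18}$$

*Step 3: the distance between the laws.* Relative to its law under $E_0$, one curve has densities $p_\pm=E_0[\prod_j\{1\pm g_0(R_j)\}\mid X]$. Terms of even order cancel in their difference:
$$p_+-p_-=2\sum_{|\mathcal J|\text{ odd}}E_0\Big\{\prod_{j\in\mathcal J}g_0(R_j)\,\Big|\,X\Big\},\qquad\mathcal J\subset\{1,\dots,m\}. \tag{19}$$

First let $|\mathcal J|\le k$ be odd. The product $\prod_{j\in\mathcal J}g(R_j)$ is $\delta^{\gamma|\mathcal J|}$ times a probability mixture of functions $e^{\mathrm i\omega^\top R}$. In this mixture, $\omega$ is supported on $\mathcal J$, where $1\le\delta|\omega_j|\le1+1/(2k)$. A sum of an odd number of signs has modulus at least one, so $|\sum_j\omega_j|\ge1/(2\delta)$. By (18),
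$$\Big|E_0\Big\{\prod_{j\in\mathcal J}g(R_j)\,\Big|\,X\Big\}\Big|\le\exp\Big(-\frac{c_1^2\ell}{32kc_2^2}\Big)\le m^{-k-A-1}$$
for small $c_2$. Replacing $g$ by $g_0$ changes the product by at most $k\bar g$, which is smaller than every power of $1/m$. There are at most $km^k$ such sets. Their total contribution to (19) is therefore $O(m^{-A-1})$.

For the larger sets, the products $\prod_{j\in\mathcal J}g_0(R_j)$ are orthogonal under $E_0$. Also $m\int g_0^2\phi\le Cm\delta^{2\gamma+1}\le m^{-2\chi}$ for large $m$. Their sum over odd $|\mathcal J|>k$ thus has second moment at most
$$\sum_{d>k}\binom md\Big(\int g_0^2\phi\Big)^d\le\sum_{d>k}m^{-2\chi d}\le m^{-2(A+1)}.$$
Conditioning on $X$ cannot increase the second moment. Hence $E_0|p_+-p_-|\le Cm^{-A-1}$, and the laws of $n\le m^A$ curves are within $C/m$ in total variation. This proves both lower rates.

Finally, constructions (i)–(iii) in the proof of Theorem 2 have Gaussian errors, so they lie in $\mathcal P_\gamma$. They give lower rates for $\mu_V$, because centering at most doubles a uniform error. When $\gamma<2\alpha$, we have $m^{-2\alpha}\le\delta_m^{\gamma+1}$ for large $m$. Together with part (a), this proves (6). ∎

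**Proof of Theorem 3(c).** Let $T=(\alpha+2)\log(nm)$. For $a\in\{1,2\}$ put $R_{ij}=Z_{ij}e^{-aT\xi_{ij}}$, where the $Z_{ij}$ are standard normal and the $\xi_{ij}$ are Bernoulli$(T^{-4})$, all independent. Set
$$V\equiv E\log R^2=E\log Z^2-2aT^{-3},\qquad\varepsilon=e^{-V/2}R.$$
Then (A3) holds and $EW^4$ is bounded.

Let the $S_i(t_j)$ be independent and uniform on $[-cm^{-\alpha},cm^{-\alpha}]$, interpolated by bumps as in the proof of Theorem 2. Given $Z_{ij}$ and $\xi_{ij}$, the two laws of $X_{ij}$ are translates of this uniform law whose shifts differ by at most $|Z_{ij}|e^{-T}$. The laws of the samples are therefore within $Cnm^{1+\alpha}e^{-T}=o(1)$ in total variation, while the two values of $\mu_V$ differ by $2T^{-3}$. ∎

## REFERENCES

Bandeira, A. S., Rigollet, P. and Weed, J. (2017), "Optimal rates of estimation for multi-reference alignment," arXiv:1702.08546.

Berger, M., Hermann, P. and Holzmann, H. (2023), "From dense to sparse design: Optimal rates under the supremum norm for estimating the mean function in functional data analysis," arXiv:2306.04550.

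Berger, M. and Holzmann, H. (2024), "Optimal rates for estimating the covariance kernel from synchronously sampled functional data," arXiv:2407.13641.

Cai, T. T. and Yuan, M. (2011), "Optimal estimation of the mean function based on discretely sampled functional data: Phase transition," *Annals of Statistics*, 39, 2330-2355.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015), "Comparison and anti-concentration bounds for maxima of Gaussian random vectors," *Probability Theory and Related Fields*, 162, 47-70.

Chopin, N., Crucinio, F. R. and Singh, S. S. (2024), "Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations," arXiv:2403.20313.

Chou, C.-C. and Chiou, J.-M. (2026), "Functional regression with interacting latent mean and variance processes," arXiv:2611.16842.

Gasser, T., Sroka, L. and Jennen-Steinmetz, C. (1986), "Residual variance and residual pattern in nonlinear regression," *Biometrika*, 73, 625-633.

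Holzmann, H. and Wilk, K. (2026), "Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components," arXiv:2607.01931.

Jiao, J. and Han, Y. (2017), "Bias correction with jackknife, bootstrap, and Taylor series," arXiv:1709.06183.

Li, Y. and Hsing, T. (2010), "Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data," *Annals of Statistics*, 38, 3321-3351.

Müller, H.-G., Sen, R. and Stadtmüller, U. (2011), "Functional data analysis for volatility," *Journal of Econometrics*, 165, 233-245.

Müller, H.-G., Stadtmüller, U. and Yao, F. (2006), "Functional variance processes," *Journal of the American Statistical Association*, 101, 1007-1018.

Nemirovski, A. (2000), "Topics in non-parametric statistics," in *Lectures on Probability Theory and Statistics (Saint-Flour 1998)*, Lecture Notes in Mathematics 1738, Berlin: Springer.

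Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008), "Effect of mean on variance function estimation in nonparametric regression," *Annals of Statistics*, 36, 646-664.
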